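# Absolutely expedient algorithms can learn almost anything

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of learning automata plays a finite game with random payoffs. Each player has at least five actions, sees only his own action and payoff, and stores only his mixed strategy. Let $f$ assign a mixed profile to each game, in any measurable way that depends only on the players' incentives. We construct one team of smooth absolutely expedient algorithms which, in all games $G$ outside a set of measure $\varepsilon$, leads from a prescribed initial state to a stable limit cycle within $\varepsilon$ of $f(G)$. Such a team can therefore learn any selection of mixed Nash equilibria approximately. It can equally well learn to play worst replies. Among nondegenerate games, a weighted potential is the only obstruction.

**Keywords.** Learning automata; absolute expediency; Nash equilibria; potential games; limit cycles.

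## 1. Introduction

This paper asks what a team of learning automata can learn in a game when every member is absolutely expedient. A learning algorithm has this property if it raises the expected payoff at every step against opponents whose strategies are fixed.

Phansalkar, Sastry and Thathachar [17] proposed absolute expediency as a minimal form of rationality, and allowed each player to choose his own algorithm. They analysed the associated ordinary differential equation (ODE) for the algorithms of Aso and Kimura [2]. Their convergence theorem assumes what is now called a weighted potential [15]. They asked whether, without it, mixed equilibria can attract the team and whether limit cycles can occur. Behind both questions lies a general one: what does absolute expediency imply about the outcome?

General absolutely expedient rules were studied in [4], and the corresponding positive definite, or Riemannian, dynamics in [13, 14]. Much of what is known about mixed equilibria is negative. No smooth uncoupled dynamics on mixed strategies makes equilibrium linearly stable in all games with a unique equilibrium [12]. Regularised learning never makes a mixed equilibrium asymptotically stable [9], and there is an index obstruction for much wider classes [6]. Positive results choose the dynamics to suit the game [7], give the players additional memory [10], or do both [19]. In another direction, the replicator dynamics can approximate arbitrary behaviour if the game is chosen to suit that behaviour [1].

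Here the algorithms are fixed before the game is drawn, and they have no memory beyond the mixed strategy. We show that the dependence of the outcome on the game can nevertheless be prescribed arbitrarily, up to a small error and a small set of games. We also obtain a converse to the convergence theorem of [17]: one fixed algorithm has stable limit cycles in every nondegenerate game that lacks a weighted potential.

The constructed players identify the game, tell each other what they have found, travel to the prescribed profile and circulate near it. All of this is carried out by autonomous gradient ascent. Two ingredients are borrowed. Producing a forbidden motion by rapid oscillation goes back to Chow [5] and Nash [16], and related local cycles appear in voting [18] and in smooth games [8]. Communicating through play is familiar from work on uncoupled learning [11].

Section 2 states the problem and proves the facts about games that we need. Section 3 describes the automata. Section 4 contains the theorems and the construction, and §5 discusses their scope.

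## 2. Problem formulation

There are $N\ge2$ players, and player $i$ has $m_i\ge5$ actions. When the profile $a$ is played, he receives a payoff in $[0,1]$ whose conditional mean is $d^i(a)$. Let $\Delta_i$ be the open simplex of his completely mixed strategies and $V_i$ its tangent space. Put $\mathbf K=\prod_i\Delta_i$, and let $g^i(P)$ be his expected payoff at $P=(p_1,\dots,p_N)$. Define

$$h_i(P)=\nabla_i g^i(P)\in V_i,\qquad A_{ij}(P)=D_jh_i(P):V_j\to V_i .$$

Thus $h_i$ is the vector of expected payoffs of player $i$'s actions, with its mean subtracted. It is independent of $p_i$ and affine in each other $p_j$. The map $A_{ij}$ is independent of $p_i$ and $p_j$.

**DEFINITION 2.1.** *A game is **nondegenerate at** $P$ if $h_i(P)\ne0$ and $\operatorname{rank}A_{ij}(P)\ge4$ for all $i\ne j$. It is **nondegenerate** if this holds at some, and hence almost every, $P\in\mathbf K$.*

**DEFINITION 2.2.** *A **weighted potential** is a function $F$ with $\nabla_iF=c_ih_i$ for all $i$, where the $c_i$ are positive constants.*

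This is condition (29) of [17], read along the simplices. It implies $c_iA_{ij}=c_jA_{ji}^t$. For any given $P$, Lebesgue almost every game is therefore nondegenerate at $P$ and has no weighted potential.

The ODE of §3 depends on the game only through the $h_i$, and multiplying all of them by one positive constant only rescales time. We therefore fix norms on these polynomial maps and identify a game with $G=(h_1,\dots,h_N)/\|h_1\|$. An *outcome function* is a Borel map $G\mapsto f(G)\in\overline{\mathbf K}$. The problem is to decide which outcome functions a team can learn.

Call a smooth path $\gamma$ in $\mathbf K$ *improving* if

$$\kappa_i(t):=\gamma_i'(t)\cdot h_i(\gamma(t))>0\quad\text{for all } i,t. \tag{1}$$

The rest of this section supplies such paths.

**Lemma 2.1.** (a) *Let $h,h'$ be nonzero vectors, and let $E\ne0$ be a linear map with $v\cdot Ew=0$ whenever $v\perp h$ and $w\perp h'$. Then $\operatorname{rank}E\le2$, and either $h\in\operatorname{im}E$ or $h'\in\operatorname{im}E^t$.*

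(b) *Let $h$ be a nonvanishing affine map of rank at least two on a ball. If $c$ is a smooth scalar function and $ch$ is affine, then $c$ is constant.*

*Proof.* (a) $E$ maps $h'^\perp$ into $\mathbb Rh$, which gives the rank bound. If this restriction is nonzero, then $h\in\operatorname{im}E$. Otherwise $\operatorname{im}E^t=\mathbb Rh'$.

(b) Let $A$ be the linear part of $h$. Differentiating twice gives $D^2c(v,v)h+2Dc(v)Av=0$. Hence $Dc(v)=0$ on the dense set of $v$ for which $Av\notin\mathbb Rh$. ∎

Let $Z$ be the set of $P\in\mathbf K$ at which either some $h_i$ vanishes, or there is a nonzero vector $c\ge0$ with

$$v\cdot(c_iA_{ij}-c_jA_{ji}^t)w=0\quad\text{for all } i\ne j,\ v\perp h_i,\ w\perp h_j. \tag{2}$$

This set is semialgebraic and closed in $\mathbf K$. Put $\Omega=\mathbf K\setminus Z$.

**Lemma 2.2.** *In a nondegenerate game without a weighted potential, $\Omega$ is open, dense and connected.*

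*Proof.* It suffices to show that $Z$ has codimension at least two. Suppose instead that it contains a piece $S$ of a smooth hypersurface. After renumbering and shrinking, $S$ projects onto an open set $Y$ of profiles $y=(p_2,\dots,p_N)$, and its slices $S_y$ are hypersurfaces in $\Delta_1$. We may assume that all $A_{1j}$ and $A_{j1}$ have rank at least four on $Y$. Shrinking again, no $h_j$ vanishes on $S$.

Fix $j\ne1$ and the strategies of the players other than $1,j$. The map $E=c_1A_{1j}-c_jA_{j1}^t$ has rank at most two for only finitely many ratios $c_1:c_j$. If $E\ne0$, then (2) and Lemma 2.1(a) put $h_1$ or $h_j$ in a fixed subspace of dimension at most two. This is a condition of codimension at least two on $(p_1,p_j)$.

After shrinking $S$ further, we therefore have $c_1A_{1j}=c_jA_{j1}^t$ on $S$ for every $j\ne1$. It follows that all $c_j$ are positive. Normalise $c_1=1$. Each $c_j$ is then a smooth function of $y$, independent of $p_j$. We may take $Y$ to be a product of balls.

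For $j\ge2$ put $u_j=c_jh_j-\nabla_jg^1$. This is independent of $p_1$ and $p_j$. For distinct $j,k\ge2$, the map

$$D_ku_j-(D_ju_k)^t=c_jA_{jk}-c_kA_{kj}^t+h_j(\nabla_kc_j)^t-(\nabla_jc_k)h_k^t$$

depends only on $y$. By (2), its bilinear form vanishes on $h_j^\perp\times h_k^\perp$ whenever $p_1\in S_y$. If the map were nonzero, Lemma 2.1(a) would confine $p_1$ to a set of codimension at least two. So it is zero, and the form $\sum_{j\ge2}u_j\cdot dp_j$ is closed.

Adding a primitive of this form to $g^1$ gives $F$ on $\Delta_1\times Y$ with $\nabla_jF=c_jh_j$ for all $j$. Since $c_jh_j$ is independent of $p_j$, the function $F$ is affine in each strategy. Lemma 2.1(b), applied at the points of nondegeneracy, shows that every $c_j$ is constant. The polynomial identities $\nabla_jF=c_jh_j$ then hold everywhere, a contradiction. ∎

**Lemma 2.3.** *In such a game, any two points of $\Omega$ are joined by an improving path. Every nonempty open subset of $\mathbf K$ contains a smooth closed improving path.*

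*Proof.* At $P\in\Omega$ consider the vectors

$$\Gamma(i,j,v,w)=(v\cdot A_{ij}w)\,e_i-(w\cdot A_{ji}v)\,e_j\in\mathbb R^N,\qquad v\perp h_i,\ w\perp h_j,\ i\ne j.$$

No nonzero $c\ge0$ is orthogonal to all of them. By separation, their span contains a strictly positive vector. Absorbing coefficients into $v$, this vector is a finite sum of vectors $\Gamma$.

Let $\gamma:[0,1]\to\Omega$ be smooth. The preceding choices extend to nearby points by projection onto the hyperplanes $h_i^\perp$. A partition of unity and multiplication by a large constant give finitely many smooth families $(i_r,j_r,v_r(t),w_r(t))$, $r=1,2,\dots$, with

$$h_i\cdot\gamma_i'+\sum_r\Gamma_i(i_r,j_r,v_r,w_r)\ge1\quad\text{for all }i,t.$$

Here and below $h_i$ and $A_{ij}$ are evaluated at $\gamma(t)$. Regard $v_r,w_r$ as elements of $\bigoplus_iV_i$, and put

$$\xi(t,\theta)=\sum_r\sqrt{2/r}\,\big[v_r\sin r\theta+w_r(\cos r\theta-1)\big],\qquad J_i=\sum_j\partial_\theta\xi_i\cdot A_{ij}\xi_j .$$

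The mean $\bar J_i$ of $J_i$ over $\theta$ is $\sum_r\Gamma_i$. Define

$$z_i(t,\theta)=-\frac{h_i}{|h_i|^2}\int_0^\theta(J_i-\bar J_i),\qquad \gamma^\delta(t)=\gamma(t)+\delta\xi(t,t/\delta^2)+\delta^2z(t,t/\delta^2),$$

where $\delta^{-2}\in2\pi\mathbb N$. The endpoints are unchanged. Since $h_i\cdot\partial_\theta\xi_i=0$, Taylor's formula gives

$$(\gamma_i^\delta)'\cdot h_i(\gamma^\delta)=h_i\cdot(\gamma_i'+\partial_\theta z_i)+J_i+O(\delta)=h_i\cdot\gamma_i'+\bar J_i+O(\delta).$$

This is positive for small $\delta$. For the second assertion, take $\gamma$ and all $v_r,w_r$ constant. ∎

## 3. Learning automata

A *rule* for player $i$ is a smooth field $L_i$ on $\Delta_i$ of symmetric positive semidefinite operators on $V_i$. We extend these operators by $L_i\mathbf 1=0$.

**DEFINITION 3.1.** *An **algorithm** is a rule that is positive definite on $V_i$ and satisfies $p+L_i(p)e_a/p_a\in\overline{\Delta_i}$ for all $p$ and $a$.*

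After choosing action $a$ and receiving payoff $r$ at instant $k$, the player updates by

$$p_i(k+1)=p_i(k)+b_k\,r\,\frac{L_i(p_i(k))\,e_a}{p_{ia}(k)},\qquad 0<b_k<1. \tag{3}$$

The linear reward-inaction algorithm corresponds to $L^0(p)=\operatorname{diag}(p)-pp^t$.

In a stationary environment with mean payoff vector $d$, the expected increment of the expected payoff is $b_k\,d\cdot L_id$. This is positive unless all actions are equally good. Hence *every algorithm is absolutely expedient* in the sense of [17, Definition 3.4].

Equation (3) is the update (18) of [17] with $\beta=0$ and $\alpha_{js}=-L_{js}/p_j$, and it satisfies the symmetry condition (13) there. As in [4], we do not impose the additional sign condition $\alpha_{js}\ge0$.

The ODE of a team $L=(L_1,\dots,L_N)$ is

$$\dot p_i=L_i(p_i)\,h_i(P),\qquad 1\le i\le N. \tag{4}$$

For algorithms, this says that each player ascends his own payoff in the Riemannian metric $L_i^{-1}$.

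A *stable cycle* is a nonconstant periodic orbit in $\mathbf K$ whose nontrivial Floquet multipliers all have modulus less than one. We use the same term for flows on tori. We shall often use *persistence*: after a $C^1$-small change of the vector field there is a nearby stable cycle, and any given compact subset of the old basin lies in its basin.

The following lemma is a standard stochastic approximation argument (see [3]).

**Lemma 3.1.** *Suppose each algorithm $L_i$ is a constant multiple of $L^0$ outside a compact subset of $\Delta_i$. Suppose the solution of (4) from $P^0$ converges to a stable cycle. If $P(0)=P^0$ and $b_k=1/(k+k_0)$, then the probability that (3) converges to this cycle tends to one as $k_0\to\infty$.*

*Proof.* The process is the Euler scheme of a Lipschitz field, plus a martingale $M_k$ with $E\sup_k|M_k|^2\le C\sum_kb_k^2$. This bound tends to zero with $1/k_0$, and $M_k$ converges almost surely.

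Choose $\delta$ and $T>2$ so that flowing for any time in $[T-1,T]$ halves distances to the cycle within its $\delta$-neighbourhood, and brings $P^0$ within $\delta/2$ of it. Cut time into blocks on which $\sum b_k\in[T-1,T]$. By Gronwall's inequality, the deviation from the ODE on a block is at most a constant times the oscillation of $M$ plus the largest step on that block.

With probability tending to one, all these deviations are below $\delta/2$, and they tend to zero. The distances at the ends of blocks then stay below $\delta$ and satisfy $x_{n+1}\le x_n/2+o(1)$. ∎

## 4. Algorithm and analysis

**Theorem 4.1.** *Fix $P^0\in\mathbf K$. Let $\mu$ be a probability measure on games such that $\mu$-almost every game is nondegenerate at $P^0$ and has no weighted potential. Let $f$ be any outcome function and let $\varepsilon>0$.*

*Then there are algorithms $L_1,\dots,L_N$ and a set $\mathcal C$ of games with $\mu(\mathcal C)>1-\varepsilon$ such that, for every $G\in\mathcal C$, the solution of (4) from $P^0$ converges to a stable cycle contained in the $\varepsilon$-ball about $f(G)$. With $b_k=1/(k+k_0)$, the process (3) converges to the same cycle with probability tending to one as $k_0\to\infty$.*

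The hypothesis holds whenever the payoff arrays have a density. It also holds for a density on two-person zero-sum games.

We first work with semidefinite rules and restore definiteness at the end. Section 4.1 builds a cycle for a known game, §4.2 makes the team identify an unknown game, and §4.3 joins the two.

### 4.1 *Synchronising loops*

Let $\gamma$ be an improving path, with $\kappa_i$ as in (1). If $L_i(\gamma_i(s))=\gamma_i'(s)\gamma_i'(s)^t/\kappa_i(s)$, each player stays on his own curve. Writing $p_i=\gamma_i(s_i)$, equation (4) becomes

$$\dot s_i=\frac{\gamma_i'(s_i)\cdot h_i\big(\gamma_1(s_1),\dots,\gamma_N(s_N)\big)}{\kappa_i(s_i)}. \tag{5}$$

One solution is $s_1=\dots=s_N=t$. A closed improving path of period one is *synchronising* if this solution is a stable cycle on $(\mathbb R/\mathbb Z)^N$.

**Lemma 4.1.** *In a nondegenerate game without a weighted potential, every nonempty open subset of $\mathbf K$ contains a synchronising loop. If the game is nondegenerate at $P^0$, there is an improving path $\pi:[0,\infty)\to\mathbf K$ that starts at $P^0$ and eventually runs round this loop.*

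*Proof.* Choose a point of $\Omega$ in the open set at which the game is nondegenerate. For $i\ge2$, the form $A_{i1}$ has rank at least two on $h_i^\perp\times h_1^\perp$. Choose a generic pair $w_1,w_1'\perp h_1$ and then dual pairs $w_i,w_i'\perp h_i$. These extend smoothly to a small ball in $\Omega$, so that the vectors $u_i=w_i\cos\theta+w_i'\sin\theta$ satisfy

$$u_i\perp h_i,\qquad u_i\cdot A_{i1}u_1=1\quad(i\ge2),\qquad |u_i\cdot A_{ij}u_j|\le M$$

for some $M$ and all $\theta$. Take a closed improving path $\gamma$ in this ball.

We first arrange that, on some short interval,

$$M\sum_{j\ge2}\kappa_j\le\kappa_1/4. \tag{6}$$

To do so, add $\psi(t)h_1(\gamma(t_0))$ to $\gamma_1$. Here $\psi$ is periodic, $|\psi|\le\delta$, $\psi'\ge-\delta$, $\psi'(t_0)$ is large, and $\psi'\le0$ outside a short interval about $t_0$. For small $\delta$ the path remains improving, the $\kappa_j$ with $j\ge2$ hardly change, and $\kappa_1(t_0)$ is as large as we wish.

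Let $\beta\ge0$ be a nonzero bump function supported where (6) holds. Add to each $\gamma_i$ the term

$$\frac{R\beta\kappa_i}{\omega\kappa_1}\,(w_i\sin\omega t-w_i'\cos\omega t),\qquad\omega\in2\pi\mathbb N.$$

For fixed $R$, the position changes by $O(1/\omega)$ and the velocity by $R\beta(\kappa_i/\kappa_1)u_i+O(1/\omega)$, with $\theta=\omega t$. Hence $\kappa_i$ changes by $O(1/\omega)$, and the new loop is improving for large $\omega$.

The right side of (5) equals one on the diagonal. Its linearisation there is therefore

$$\dot x_i=\sum_{j\ne i}B_{ij}(x_j-x_i),\qquad B_{ij}=\gamma_i'\cdot A_{ij}\gamma_j'/\kappa_i .$$

For the new loop, with $\omega$ large depending on $R$,

$$B_{ij}=R^2\beta^2\frac{\kappa_j}{\kappa_1^2}\,u_i\cdot A_{ij}u_j+O(1+R\beta),$$

where the implied constant is independent of $R$. The differences $y_i=x_i-x_1$ satisfy

$$\dot y_i=-B_{i1}y_i+\sum_{j\ne1,i}B_{ij}(y_j-y_i)-\sum_{j\ge2}B_{1j}y_j .$$

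By (6), the logarithmic growth rate of $\max_i|y_i|$ is at most $-R^2\beta^2/(4\kappa_1)+C(1+R\beta)$. Its integral over a period is negative for large $R$. So the loop is synchronising.

For the last assertion, follow a short improving segment from $P^0$ into $\Omega$, and then use Lemma 2.3 to reach the loop. The corners can be rounded because (1) is an open condition, convex in the velocity. ∎

Suppose each component of a loop is embedded. Choose tubular coordinates $(s,n)$ about it, with $s\in\mathbb R/\mathbb Z$ and the component given by $n=0$. Define the *tube rule*

$$L_i=XX^t/\kappa_i(s),\qquad X=\partial_s-n\cdot\partial_n. \tag{7}$$

The product of the components is an invariant torus carrying (5), and $n_ie^{s_i}$ is constant along solutions. Hence a stable cycle of (5) that winds once in each coordinate is a stable cycle of (4): the additional multipliers equal $e^{-1}$. This remains true for perturbed games and curves, with the $\kappa_i$ held fixed, however thin the tubes are.

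### 4.2 *Identifying the game*

Let $\mathcal C$ be a compact set of games nondegenerate at $P^0$. Choose a product $U=\prod_iU_i$ of small balls about $P^0$. We require that every game in $\mathcal C$ be nondegenerate throughout $\overline U$, and that any two of its values of $h_i$ on $\overline U$ make an angle less than $1/10$.

To *discard* games means to replace $\mathcal C$ by a compact subset, losing as little $\mu$-measure as we please. We do this finitely often, so the total loss is also as small as we please.

A *funnel* with apex $q$ is an open set $O\not\ni q$ that contains the segment $[p,q)$ whenever it contains $p$. A *funnel rule* is

$$\phi(p)\,(q-p)(q-p)^t,$$

where $\phi\ge0$ is smooth and positive exactly on $O$. The funnel is *uphill* for a game if $(q-p)\cdot h_i(P)>0$ for all $p\in O$ and $P\in\overline U$. While the profile stays in $\overline U$, a player in an uphill funnel moves straight towards the apex and converges to it.

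**DEFINITION 4.1.** *A **sorter** for $\mathcal C$ is a team of rules $L_i$, compactly supported in $U_i$, with the following properties.*

1. *Each player has finitely many points called **stations**. In a ball about each station, his rule is a funnel rule with that apex. These balls are disjoint and lie in $U_i$.*
2. *For $G\in\mathcal C$, the solution from $P^0$ converges to a profile $Q(G)=(q_i(G))$ of stations. Each player is eventually in the corresponding funnel, which is uphill for $G$.*
3. *$Q$ is locally constant on $\mathcal C$.*

We allow a player to have the zero rule, with the single station $p_i^0$. He then counts as being in his funnel when he is at that point. Stations used by no game are dropped. We say that a player *knows* a function of $G$ if it is determined by his station.

The next lemma lets one rule run after another without any clock.

**Lemma 4.2.** *Let $L$ be a sorter and $L'$ a team of compactly supported rules. Let $Y^G$ be the solution for $L'$ from $Q(G)$. Suppose that, for each $G\in\mathcal C$, each player is either*

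- ***idle**: $L_i'$ vanishes near $q_i(G)$; or*
- ***active**: $L_i'h_i\ne0$ at $Q(G)$, and $Y_i^G(\tau)\notin\operatorname{supp}L_i$ for all $\tau>0$.*

*If some player is idle, suppose also that $Y^G$ stays in $U$. Then, for each $T>0$, the solution for $L+\lambda L'$ from $P^0$ satisfies $P(T/\lambda)\to Y^G(T)$ as $\lambda\to0$, uniformly on $\mathcal C$. For small $\lambda$, the idle players are in their funnels at that time.*

*Proof.* Fix a small $\delta$. By compactness, there is a time $T_0$ at which, under $L$, every player is in his funnel and within $\delta$ of his station, for all $G$. The same holds under $L+\lambda L'$ for small $\lambda$, except that an active player with $L_i=0$ is merely within $\delta$. From then on, idle players stay in their funnels and within $\delta$ of their stations, as long as the profile is in $U$.

Use the time $\tau=\lambda(t-T_0)$. For an active player put $H_i=h_i(Q)\cdot(p_i-q_i)$, which is negative in his funnel. Near $q_i$, the old rule acts only in the funnel, where it decreases $|p_i-q_i|$ and increases $H_i$. The new rule has bounded speed and, near $Q$, increases $H_i$ at a rate bounded below. Hence on a fixed interval $[0,\tau_0]$,

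$$|p_i-q_i|\le\delta+C\tau,\qquad H_i\ge c\tau-C\delta .$$

At a time $O(\delta)$, the profile is thus within $O(\delta)$ of $Q$, and every active player has $H_i>0$. The old rules then do not act on the active players until $\tau_0$. Nor do they act afterwards while the solution is close to $Y^G$, because $Y_i^G([\tau_0,T])$ has positive distance from $\operatorname{supp}L_i$. Gronwall's inequality bounds the error up to time $T$ by $O(\delta)$. All constants are uniform on $\mathcal C$, and $\lambda T_0\to0$. ∎

In particular, suppose that $L_i'$ is supported in $U_i$ and leads each active player into a new uphill funnel. Suppose that near its apex $L_i$ vanishes and $L_i'$ is the funnel rule. Then, taking $T$ large and $\lambda$ small, $L+\lambda L'$ is again a sorter. We use two operations of this kind. In both, a player's new station determines his old one.

The first operation is a *move*. For a station $q$ of player $i$, let $\Lambda_q$ be the open convex cone of vectors $v$ with $v\cdot h_i>0$ on $\overline U$ for all games having that station. It is nonempty if the funnel is nonempty. For short $v\in\Lambda_q$, take the thin funnel

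$$\{(1-t)p+t(q+v):|p-q|<\rho,\ 0\le t<1\}.$$

For small $\rho$, its rule moves the station to $q+v$. Other stations may move at the same time or stay idle.

Any finite succession of such moves is allowed if it stays in the original ball about $q$. Indeed, measure height by $h_i(P^0)$ for one of the games concerned. In that ball the old support lies no higher than $q$, each new funnel lies below its apex, and each segment rises strictly.

The second operation is a *reading* by player $i$, during which another player may make a move. Let $Y$ be the solution from $Q(G)$ under that move alone. Let $\zeta(G)$ be the point where the curve $\int_0^th_i(Y(\tau))\,d\tau$ meets the unit sphere. By the choice of $U$, the crossing is unique and transverse, so $\zeta$ is continuous. If nobody moves, $\zeta(G)$ is the direction of $h_i(Q(G))$.

**Lemma 4.3.** *Given $\eta>0$, after discarding games we can extend the sorter so that the move is made and player $i$ knows $\zeta(G)$ to within $\eta$.*

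*Proof.* Assume $\eta<1/10$, and treat each station $q$ of player $i$ separately. Cut $V_i$ into convex cones of angular diameter less than $\eta$, using hyperplanes that contain $\zeta(G)$ with probability zero. Shrink these to open convex cones whose closures meet only at zero. Discard games so that each $\zeta(G)$ lies in one of them, and keep only the cones that are used.

For each cone, let $W$ be its intersection with the unit sphere and choose $\omega\in W$. Form the funnel

$$\{(1-t)z+2t\omega:z\in W,\ 0<t<1\}.$$

These funnels lie outside the closed unit ball and have disjoint closures. Each is uphill for the games with $\zeta(G)\in W$.

Let $\widetilde L(z)$ be the sum of their rules and $\chi(|z|)I$. Here $\chi$ is smooth, equals one on $[0,1]$, and is positive exactly on $[0,1+\eta')$. Put

$$L_i'(p)=\rho\,\widetilde L\big((p-q)/\rho\big).$$

In the coordinate $z=(p-q)/\rho$, the player obeys $\dot z=\widetilde L(z)h_i$. As $\rho\to0$, his effect on the moving player vanishes. So he reaches the unit sphere at a point tending uniformly to $\zeta(G)$.

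In the shell $1\le|z|\le1+\eta'$, his velocity is a nonzero, nonnegative combination of $h_i$ and $2\omega-z$. Both are nearly radial, so he crosses the shell with displacement $O(\eta')$. For small $\eta'$ he is then in the funnel belonging to $\zeta(G)$, and converges to its apex. The height $h_i(Q)\cdot z$ is positive for $t>0$ and at the apex, so he avoids the old support. Lemma 4.2 applies. ∎

**Lemma 4.4.** *Given $\delta>0$, after discarding games there is a sorter and a finite partition of $\mathcal C$ into sets of diameter less than $\delta$ such that every player knows which set contains $G$.*

*Proof.* A game is described by its *shapes* $\sigma_i=h_i/\|h_i\|$ and its *ratios* $\nu_i=\|h_i\|/\|h_1\|$. It suffices to determine each of these to within $\delta$.

*Step 1: start.* Begin with the zero rules, and let each player read once. All stations now have nonempty funnels.

A move $v$ of player $j$ is *visible* to $i$ if $A_{ij}v$ and $h_i$ are linearly independent at $Q(G)$. For each game this fails only on a proper subspace of vectors $v$. By Fubini's theorem and discarding, we can always choose moves that are visible in all remaining games.

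*Step 2: ratios.* For $i=2,\dots,N$ in turn, let player $i$ read while player 1 makes a move $v$ visible to him. Under that move alone,

$$Y_1(t)=q_1+\psi\big(t\,v\cdot h_1(Q)\big)v,\qquad \psi'=\phi(q_1+\psi v)(1-\psi)^2,\quad\psi(0)=0 .$$

Put $\Psi(u)=u^{-1}\int_0^u\psi$, a strictly increasing function. If $t^*$ is the crossing time, then

$$\zeta=t^*h_i(Q)+t^*\,\Psi\big(t^*v\cdot h_1(Q)\big)A_{i1}(Q)v .$$

Given $Q$ and the shapes, visibility shows that $\zeta$ determines first $t^*\|h_i\|$ and then $t^*\|h_1\|$. It therefore determines $\nu_i$.

The pairs of games with equal stations and equal shapes, but with $\nu_i$ differing by at least $\delta$, form a compact set. A sufficiently accurate reading separates all these pairs. After doing this for every $i$, compactness gives $\delta'\in(0,\delta]$ with the following property: games with equal stations and shapes within $\delta'$ have ratios within $\delta$.

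*Step 3: shapes.* Fix a player $i$. For every station of every other player, plan a succession of $M$ short moves. For each combination of their stations, this produces profiles $y^1,\dots,y^M$ of the other players. Choose $M$ large and the moves generically, so that for every combination no nonzero polynomial of degree at most $2N$ vanishes at all these profiles.

Suppose two games have the same stations, and their vectors $h_i$ and $\tilde h_i$ have the same direction at every $y^l$. Then $h_i\wedge\tilde h_i$ vanishes identically. By Lemma 2.1(b), $\tilde h_i$ is a positive constant multiple of $h_i$. By compactness, the stations and sufficiently accurate values of these directions determine $\sigma_i$ to within $\delta'$.

Carry out the moves, letting player $i$ read with that accuracy after each one. His own displacement does not affect $h_i$. Do this for each $i$ in turn. The level sets of the resulting station profile $Q^*$ form the required partition.

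*Step 4: communication.* Let $i\ne j$, and let $S$ be a set of stations of player $j$. Choose moves at the stations in $S$ that are visible to $i$. By compactness, each changes the direction of $h_i$ by at least some $\eta_0>0$.

Let $i$ read with accuracy $\eta_0/5$. Then let $j$ move if his station is in $S$ and stay idle otherwise. Finally let $i$ read again. When $j$ is idle, $h_i$ does not change at all. So player $i$ now knows whether the station of $j$ was in $S$. Finitely many such messages make $Q^*$ known to every player. ∎

### 4.3 *Long-term behaviour*

*Proof of Theorem 4.1.* By Lusin's theorem, choose a compact set $\mathcal C$ of measure greater than $1-\varepsilon/2$ on which $f$ is continuous and every game satisfies the hypotheses. All later discarding will cost less than $\varepsilon/2$.

*Plans.* For $G_0\in\mathcal C$, Lemma 4.1 gives an improving path $\pi$ from $P^0$. For $s\ge T$, it runs round a synchronising loop within $\varepsilon/2$ of $f(G_0)$. We call $\pi$ a plan.

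By persistence, the plan has a tolerance $\eta>0$ in the following sense. Replace $G_0$ by any $G\in\mathcal C$ within $\eta$. Replace each $\pi_i$ by a curve within $\eta$ in $C^2$, still periodic for $s\ge T$, and keep the $\kappa_i$ unchanged. Then the solution of (5) from $s=0$ has all $\dot s_i>1/2$. It converges to a stable cycle that winds once in each coordinate and whose image is within $\varepsilon$ of $f(G)$.

Finitely many of these neighbourhoods cover $\mathcal C$. Take the radii of the $U_i$ smaller than half of every tolerance. Apply Lemma 4.4 with $\delta$ a Lebesgue number of the cover. We obtain a sorter $L$ and, for each game, a suitable plan known to all the players.

Attach to each station $q$ of player $i$ its own *track* $\pi_i+q-p_i^0$, where $\pi$ is the plan known at $q$. The next two adjustments will be arbitrarily small.

*Clearing the tracks.* A track starts uphill, so an initial piece $0<s\le s_0<T$ misses $\operatorname{supp}L_i$. Add $\psi(s)v$ to the track, where $\psi$ is smooth, zero for $s\le s_0$, positive afterwards, and constant for $s\ge T$.

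Let $\Theta_i(G)$ be the closure of player $i$'s trajectory under the sorter. It consists of a compact arc followed by a straight segment, and it depends continuously on $G$. Since $\dim V_i\ge3$, the vectors $v$ for which the track meets $\Theta_i(G)$ at some $s>0$ form a null set. By Fubini's theorem and discarding, we may choose small vectors $v$ so that this happens for no track and no $G\in\mathcal C$.

The compact set $\bigcup_G\Theta_i(G)$ is now disjoint from the parts $s\ge s_0$ of all tracks. Multiply $L_i$ by a smooth cutoff that equals one near the former and zero near the latter. The result is still a sorter, and its support meets the tracks only at their starting points.

*Realising the tracks.* By general position, make the loops of each player embedded and mutually disjoint. Give them disjoint tubes with the rules (7).

Each track still merges into its loop. Replace its part $s\ge T+1$ by the spiral $(s,n_0e^{-s})$, with $n_0\ne0$ small, and interpolate on $[T,T+1]$. This spiral is an integral curve of $X$. A further generic perturbation on $(s_0,T+2)$ makes the tracks injective, mutually disjoint and disjoint from all loops.

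A partition of unity now gives compactly supported rules $L_i'$ that equal (7) near each loop and equal $\pi_i'\pi_i'^{\,t}/\kappa_i$ along each modified track $\pi_i$.

The solution for $L'$ from $Q(G)$ follows these tracks and converges to the intended cycle. To see this, take a time at which the solution on the merging tracks has all $s_i>T+3$. It is then in the basin of the cycle for the tube rules. If the modifications are small enough, uniformly on $\mathcal C$, the modified solution is also in this basin, and its phases keep increasing. It therefore remains on the spirals, where $L'$ agrees with the tube rules.

*Conclusion.* In Lemma 4.2 all players are now active, and $L$ vanishes near the cycles. So for small $\lambda$, the team $L+\lambda L'$ leads from $P^0$ to the intended stable cycle for every $G\in\mathcal C$.

By persistence and compactness, the conclusion survives adding $\lambda'L^0$ to every rule, for small $\lambda'>0$. The rules are now positive definite. Multiplying all of them by one small constant makes them algorithms and only rescales time. Lemma 3.1 gives the assertion about (3). ∎

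**COROLLARY 4.1.** *Let the payoff arrays be drawn from a density, let the players start from uniform strategies, and let $\varepsilon>0$. For each of the following outcomes there is one absolutely expedient team whose ODE, with probability greater than $1-\varepsilon$, eventually stays within $\varepsilon$ of that outcome:*

1. *any prescribed Borel selection $f(G)$ of a Nash equilibrium, pure or mixed;*
2. *a profile at which every player minimises his own payoff;*
3. *any fixed profile.*

*Proof.* The equilibrium correspondence has closed graph and nonempty compact values, so it has Borel selections. For the second outcome, select an equilibrium of $-G$. ∎

*Remark* 4.1. Weighted potentials must be excluded. If $F$ is one, then along (4)

$$\dot F=\sum_ic_i\,h_i\cdot L_ih_i>0$$

away from stationary points. So there is no nonconstant periodic orbit in $\mathbf K$, and no profile with $F<F(P^0)$ can be approached.

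The exceptional set cannot be removed either. By persistence, a team that reaches a stable cycle in one game reaches a nearby cycle in all nearby games. But $f$ may take two distant values, each on a set of positive measure in every open set of games.

If we ask only for the existence of cycles, no exceptional set is needed.

**Theorem 4.2.** *For each $m\ge5$ there is an algorithm for $m$ actions such that the following holds in every nondegenerate game whose players use these algorithms. Either the game has a weighted potential, and (4) has no nonconstant periodic orbit in $\mathbf K$; or it has none, and every neighbourhood of every pure profile contains a stable cycle.*

*Proof.* The first alternative is Remark 4.1. For each size of game, the nondegenerate games without a weighted potential form an open set, since by Lemma 2.3 they are exactly those with a closed improving path. We can therefore list countably many tasks, each consisting of a compact set of such games and a pure profile, so that every pair of a game and a pure profile occurs infinitely often.

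For task $l$, choose for each player a closed ball in his open simplex, within $1/l$ of the specified vertex. Choose all the balls disjoint. They form a locally finite family in each open simplex.

By Lemma 4.1, persistence and compactness, finitely many loops in the product of these balls serve all games of the task. Make their components embedded and disjoint. In thin disjoint tubes use (7) plus a small multiple of $L^0$, and multiply all rules of the task by one small constant. Interpolate to $L^0$ within the balls, and use $L^0$ elsewhere. The conditions of Definition 3.1 are convex, so the results are algorithms, and they have the required cycles. ∎

## 5. Discussion

A weighted potential turns the improvements of the individual players into improvement of one common quantity. Theorem 4.1 shows that, in nondegenerate games without one, absolute expediency places essentially no restriction on the outcome. It permits approximate learning of mixed equilibria of either index, by smooth algorithms that neither know the game nor store past payoffs. It permits learning of worst replies just as well. There is no conflict with [6, 12], because the attractor is a small cycle and not the equilibrium itself.

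For the algorithms of Definition 3.1, Theorem 4.2 answers the question about limit cycles in [17, Remark 4.2]. Corollary 4.1 answers the question about mixed equilibria up to an arbitrarily small error. We make no claim about exact asymptotic stability of a mixed equilibrium.

The construction has three limitations. First, it uses many separated time scales and gives no useful bound on the learning time. Second, it allows a reward for one action to raise the probability of another. Under the sign condition $\alpha_{js}\ge0$ imposed in [17], the probability of a strictly dominant action increases along the ODE, so Theorem 4.1 cannot hold for that subclass. Any guarantee of this kind for those algorithms comes from the sign condition and not from absolute expediency alone. Third, we have assumed five actions per player. With two actions the sign condition is automatic, so the conclusion fails for Lebesgue measure on games. We have not settled the cases of three and four actions.
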